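# How Well Does Pairwise Independence Determine the Class Imbalance and Accuracies of Multiple Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary classifiers make pairwise independent errors, their unlabeled predictions determine their sensitivities and specificities up to one scalar, the class imbalance. The standard estimators of this scalar assume independence in triplets or more. This leaves two questions. Is the stronger assumption needed? And without it, how much does the full distribution of the predictions reveal?

We characterize the set of class imbalances compatible with that distribution. When the classifiers are in fact independent but are only assumed to be pairwise independent, this set is never a single point. Its width is of exact order $e_*/\lambda$, where $e_*$ is the Bayes error and $\lambda$ is the strength of the ensemble, proportional to the number of classifiers when these have fixed quality. The ambiguity is thus exponentially small, and smaller than the Bayes error. Over all pairwise independent ensembles, the worst-case width is of order $1/\lambda$. We estimate the set by convex programming and obtain confidence sets of optimal length for classifiers that are better than random on average. With four or more classes the ambiguity is still exponentially small, but it can be exponentially *larger* than the Bayes error.

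## 1 Introduction

Suppose that $m$ classifiers of unknown reliability are applied to $n$ unlabeled instances, and that we wish to learn their accuracies from their predictions. This problem goes back to Dawid and Skene (1979). Any solution needs an assumption on how the classifiers' errors are related.

Jaffe, Nadler and Kluger (2015), henceforth JNK, start from a weak one: every *pair* of classifiers is independent given the true label. Extending Parisi et al. (2014), they show that the first two moments then determine all sensitivities and specificities once the class imbalance $b$ is known. To estimate $b$, however, they change the assumption. Their tensor method requires independence in triplets, and their restricted likelihood method requires joint independence.

Two moments do not determine $b$. But we observe the whole distribution of the predictions, and a candidate value of $b$ is tenable only if this distribution splits into two nonnegative, pairwise independent components. We therefore ask: (i) which values of $b$ pass this test, and (ii) how far apart can they be? One might guess that the range is of order $1/m$, the scale of Chebyshev's inequality. One might also guess that it is the Bayes error, which measures the fraction of instances whose labels are in doubt. For independent classifiers, both guesses are too large.

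Our contributions are as follows. In Sec. 3 we describe the compatible values exactly, as the intersection of an arc of an ellipse with a polytope. In Sec. 4 we present our main result: for independent classifiers the width of this set is of exact order $e_*/\lambda$. This holds for every $m\ge3$ and for arbitrary accuracies bounded away from 0 and 1. We also find the worst-case width, and show that the tensor estimator may converge to a value far from the set. In Sec. 5 we estimate the set from data. In Sec. 6 we show that the relation to the Bayes error fails with four or more classes.

**Related Work.** General identification and estimation results for this model use three conditionally independent views; see Allman et al. (2009), Zhang et al. (2014) and Steinhardt and Liang (2016). The recent method of Lee et al. (2026) transforms the classifiers so that the triplet assumption of JNK holds approximately. Jaffe et al. (2016) allow dependence within groups and keep independence across them. Ibrahim et al. (2019) use only pairwise statistics, but require anchor or scattering conditions on the confusion matrices. We impose no such conditions.

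Partial identification of mixtures was studied by Henry et al. (2014), with an observed covariate that shifts the mixture weights. Chen et al. (2026) study it for classifiers with arbitrarily dependent errors.

It is well known that pairwise independence gives majority voting an error of $O(1/m)$; see Benjamini et al. (2012) and Germain et al. (2015). Our worst-case upper bound is of this type. We borrow the duality between limited independence and low-degree polynomials from this literature, and its combination with hypercontractivity from Austrin and Håstad (2011). To our knowledge, neither the rate $e_*/\lambda$ nor its failure in the multi-class case has appeared before.

## 2 Problem Setup

A *model* is a joint law of the predictions $\mathbf f=(f_1,\dots,f_m)\in\{\pm1\}^m$ and a label $Y\in\{\pm1\}$, with class imbalance $b=\mathbb E Y\in(-1,1)$. It is *pairwise* if every two predictions are independent given $Y$, and *independent* if all $m$ are. Only the law $P$ of $\mathbf f$ is observable.

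Let $\psi_i$ and $\eta_i$ be the sensitivity and specificity of $f_i$. The conditional means of $\mathbf f$ are $a^+=2\boldsymbol\psi-1$ and $a^-=1-2\boldsymbol\eta$. We set
$$d_i=\psi_i+\eta_i-1,\qquad \lambda=1+\sum_i d_i^2,$$
and assume that at least three $d_i$ are nonzero.

Let $\mu=\mathbb E\mathbf f$ and $v=\sqrt{1-b^2}\,d$. By Lemmas 1 and 2 of JNK, a pairwise model satisfies $\mathrm{Cov}(f_i,f_j)=v_iv_j$ for $i\ne j$, and
$$a^+=\mu+\sqrt{\tfrac{1-b}{1+b}}\;v,\qquad a^-=\mu-\sqrt{\tfrac{1+b}{1-b}}\;v. \tag{1}$$
Thus $P$ determines $v$ up to a sign, which corresponds to exchanging the class names. We regard this sign as known, for example because most classifiers are better than random. Our object of study is
$$\mathcal B(P)=\{b':\ b'\text{ is the class imbalance of a pairwise model with the same }P\text{ and }v\}.$$

As in Theorem 1 of JNK, we keep the true parameters away from the boundary. A model is *regular* if $\Pr(Y=1)$ and all $\psi_i,\eta_i$ lie in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. The competing models in $\mathcal B(P)$ need not be regular. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa$, and may change from line to line.

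For $x\in[-1,1]^m$, let $P_x$ be the product law on $\{\pm1\}^m$ with mean $x$, and let $P_\pm=P_{a^\pm}$. Define
$$\ell=\log\frac{P_+}{P_-},\qquad e_*=\sum_{\mathbf f}\min(P_+,P_-),\qquad e^{-I}=\min_{0\le s\le1}\sum_{\mathbf f}P_+^sP_-^{1-s}.$$
The function $\ell$ is affine, and its sign is the maximum likelihood ensemble of JNK. The Bayes error of a regular independent model lies between $\kappa e_*$ and $e_*$. The number $I$ is the Chernoff information.

## 3 The class imbalances compatible with the data

A *quadratic* is a function on $\{\pm1\}^m$ of degree at most two. We extend it to $\mathbb R^m$ as a multilinear polynomial. A model is then pairwise exactly when $\mathbb E[q\mid Y=\pm1]=q(a^\pm)$ for every quadratic $q$.

Every quadratic has the form $q=\langle\beta,\Phi\rangle$, where
$$\Phi(x)=\big(1,\ (x_i/\sqrt m)_i,\ (x_ix_j/m)_{i<j}\big).$$
Expand $\Phi(\mu+tv)=\Phi_0+t\Phi_1+t^2\Phi_2$, and define
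$$\Gamma(\phi)=(\Phi_0-\Phi_2)\sin\phi+\Phi_1\cos\phi,\qquad \mathcal Z(P)=\{\mathbb E[g(\mathbf f)\Phi(\mathbf f)]:|g|\le1\}.$$
The ellipse $\Gamma$ and the polytope $\mathcal Z(P)$ are both observable. We write $J_\phi(q)=\langle\beta,\Gamma(\phi)\rangle$.

The following theorem answers question (i). Its last condition is a support function criterion, as in Beresteanu et al. (2011). All proofs appear in the appendix.

**Theorem 1.** *For a pairwise model and $|\phi'|<\pi/2$, the following are equivalent:*

1. *$\sin\phi'\in\mathcal B(P)$;*
2. *$\Gamma(\phi')\in\mathcal Z(P)$;*
3. *$J_{\phi'}(q)\le\mathbb E|q|$ for every quadratic $q$.*

To use the theorem, write $b=\sin\phi$ and $\phi'=\phi+\theta$. With $t_\pm=\max(\pm t,0)$, define
$$\mathcal L(q)=\mathbb E(Yq)_-,\qquad \Lambda(q)=2q\big(\tfrac{a^++a^-}{2}\big)-\tfrac12q(a^+)-\tfrac12q(a^-).$$
As shown in the appendix,
$$J_{\phi+\theta}(q)=\cos\theta\;\mathbb E[Yq]+\sin\theta\cos\phi\;\Lambda(q). \tag{2}$$
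Since $\mathbb E|q|=\mathbb E[Yq]+2\mathcal L(q)$, the third condition becomes
$$\sin\theta\cos\phi\;\Lambda(q)\le(1-\cos\theta)\,\mathbb E[Yq]+2\mathcal L(q). \tag{3}$$
For $|\theta|\le\pi/2$ the right side is at least $\mathcal L(q)$. Hence, in a regular pairwise model and for $0<w\le1$,
$$w|\Lambda(q)|\le\mathcal L(q)\ \text{ for all }q\quad\Longrightarrow\quad[b-cw,\,b+cw]\subset\mathcal B(P). \tag{4}$$

## 4 The size of the ambiguity

### 4.1 Independent classifiers

We first consider data generated by an independent model and analyzed under the pairwise assumption alone.

**Theorem 2.** *For every regular independent model,*
$$\Big[b-c\,\frac{e_*}{\lambda},\ b+c\,\frac{e_*}{\lambda}\Big]\ \subset\ \mathcal B(P)\ \subset\ \Big[b-C\,\frac{e_*}{\lambda},\ b+C\,\frac{e_*}{\lambda}\Big].$$
*Moreover, $e_*/\lambda\asymp\lambda^{-3/2}e^{-I}$.*

Thus no estimator of $b$ is consistent under pairwise independence alone, but the unavoidable error is exponentially small in $\lambda$. By Eq. (1), the compatible values of $\psi_i$ and $\eta_i$ span ranges of order $|d_i|e_*/\lambda$ once $\lambda$ is large.

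The outer inclusion requires a quadratic that classifies about as well as $\ell$ and whose value of $\Lambda$ has a prescribed sign. To construct it, we multiply $\ell$ by a positive affine function. Let $D_+=\ell(a^+)$ and $D_-=-\ell(a^-)$ be the two Kullback–Leibler divergences between $P_+$ and $P_-$. The next lemma shows that they can be interpolated by an affine function that stays positive on the whole cube.

**Lemma 1.** *In a regular model there is an affine function $h$, with slopes $O(d_i^2)$, such that $h(a^\pm)=D_\pm$ and $h\asymp\|d\|^2$ on $\{\pm1\}^m$.*

Four quadratics built from $h$ and $\ell$ suffice. We allow a slack $\zeta\ge0$ for use in Sec. 5.

**Lemma 2.** *There are constants $\gamma,\lambda_0>0$ with the following property. In a regular pairwise model with $\lambda\ge\lambda_0$, suppose that $|\phi'|\le\pi/2$ and*
$$J_{\phi'}(q)\le\mathbb E|q|+\zeta\lambda^2\qquad\text{for }q=\pm(h^2-\ell^2)\text{ and }q=\ell\,(h\pm\gamma\ell).$$
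*Then $|\phi'-\phi|\le C(\zeta+1/\lambda)$. If the model is independent, then $|\phi'-\phi|\le C(\zeta+e_*/\lambda)$.*

The inner inclusion is harder, since we must show that no other quadratic does better.

**Lemma 3.** *In a regular independent model, every quadratic satisfies $|\Lambda(q)|\le C\lambda\,\mathcal L(q)/e_*$.*

### 4.2 Pairwise independent classifiers

We now allow arbitrary higher-order dependence. Recall that the tensor estimator of JNK is $-\hat\alpha/\sqrt{4+\hat\alpha^2}$. Here $\hat\alpha$ is the least-squares coefficient of the empirical third central moments $\hat T_{ijk}$ on $\hat v_i\hat v_j\hat v_k$, over $i<j<k$.

**Theorem 3.**

*(a) Every regular pairwise model has $\mathcal B(P)\subset[b-C/\lambda,\,b+C/\lambda]$.*

*(b) For all regular parameters $b,\boldsymbol\psi,\boldsymbol\eta$, some pairwise model with these parameters has $\mathcal B(P)\supset[b-c/\lambda,\,b+c/\lambda]$.*

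*(c) There is a sequence of regular pairwise models, with $m\to\infty$, such that $\mathcal B(P)$ shrinks to $\{0\}$ while the large-sample limit of the tensor estimator tends to $-1$.*

By part (c), the tensor estimator can fail even when the data nearly determine $b$. This calls for a different estimator.

## 5 Estimation of the class imbalance

Given i.i.d. prediction vectors $\mathbf f^1,\dots,\mathbf f^n$, Algorithm 1 tests the second condition of Theorem 1 with a tolerance $\tau$. This follows the level-set approach of Chernozhukov et al. (2007).

> **Algorithm 1: Estimating the compatible class imbalances**
>
> 1. Compute the sample mean $\hat\mu$, the sample covariance $\hat R$ and an estimate $\hat v$ (see Appendix E).
> 2. Form $\hat\Gamma$ by substituting $\hat\mu,\hat v$ into $\Gamma$.
> 3. For $|\phi'|\le\pi/2$, compute
> $$\Delta(\phi')=\min_{y\in[-1,1]^n}\Big\|\frac1n\sum_jy_j\Phi(\mathbf f^j)-\hat\Gamma(\phi')\Big\|.$$
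> 4. Return $\hat{\mathcal B}=\{\sin\phi':\Delta(\phi')\le\tau\}$.

Step 3 is a least-squares problem with box constraints. The function $\Delta$ is Lipschitz, so it suffices to scan a grid of mesh proportional to $\tau$ and return the accepted cells. The running time is then polynomial in $m$ and $n$.

Let $\mathcal M(\kappa)$ be the set of regular pairwise models with $\frac1m\sum_id_i\ge\kappa$. In this class $\lambda\asymp m$.

**Theorem 4.**

*(a) Fix a pairwise model. If $\hat v=v+O_P(n^{-1/2})$, $\tau\to0$ and $\tau\sqrt n\to\infty$, then $\hat{\mathcal B}\to\mathcal B(P)$ in Hausdorff distance, in probability.*

*For the next two parts, fix $\delta\in(0,1/3)$, let the constants depend also on $\delta$, and let $m\ge C$.*

*(b) Take $\tau=C_0/\sqrt n$ with $C_0$ a sufficiently large constant. For every model in $\mathcal M(\kappa)$, with probability at least $1-\delta$,*
$$b\in\hat{\mathcal B}\qquad\text{and}\qquad\operatorname{diam}\hat{\mathcal B}\le C\,(n^{-1/2}+1/m).$$
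*If the model is independent, the bound improves to $C(n^{-1/2}+e_*/m)$.*

*(c) Consider any confidence set with coverage $1-\delta$ over $\mathcal M(\kappa)$. Under every independent model in $\mathcal M(2\kappa)$, its diameter is at least $c(n^{-1/2}+e_*/m)$ with probability at least $1-3\delta$.*

For independent classifiers in this class, assuming only pairwise independence therefore costs at most a constant factor until $n$ reaches order $m^2/e_*^2$.

## 6 The multi-class case

Now let labels and predictions take $K$ values. Write $p_k=\Pr(Y=k)>0$ and $\psi^i_{jk}=\Pr(f_i=j\mid Y=k)$, and define
$$\lambda_K=\min_{k\ne l}\sum_{i,j}(\psi^i_{jk}-\psi^i_{jl})^2.$$
In this section, constants may depend on $K$.

**Theorem 5.**

*(a) Consider an independent model with all $p_k\ge\kappa$. In every $K$-class pairwise model with the same $P$, after a permutation of the classes, all $p_k$ and $\psi^i_{jk}$ are within $Ce^{-c\lambda_K}$ of their true values.*

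*(b) For every $K\ge4$ and all large $m$, there are an independent model and a pairwise model with the same $P$, uniform class probabilities and all $\psi^i_{jk}\ge c$, such that*

- *the Bayes error of the independent model is at most $K\cdot0.70^m$, and*
- *the accuracy of every classifier differs between the two models by at least $c\cdot0.72^m$.*

*For sufficiently large $K$, the same holds with $0.88$ and $0.94$ in place of $0.70$ and $0.72$.*

Part (a) needs no rank or anchor condition. Part (b) shows that Theorem 2 has no direct analogue for $K\ge4$. Since $0.94^2>0.88$, the ambiguity can even exceed the square root of the Bayes error.

The construction passes probability mass around a cycle of classes. JNK also use a cyclic perturbation, in their study of the first two moments of binary reductions. Ours preserves the entire law of the predictions.

## 7 Summary and Discussion

Pairwise independence does not identify the class imbalance. It does confine it to a set that can be described exactly and estimated efficiently. The width of this set is of order $1/\lambda$ in the worst case, and of order $e_*/\lambda$ when the classifiers are independent.

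We do not know whether the ambiguity can be exponentially larger than the Bayes error when $K=3$, nor its exact exponent when $K\ge4$. We have also not optimized the constants. A data-driven choice of $\tau$ would be useful in practice.

---

## Appendix A. The compatible set

**Proof of Theorem 1 and Eq. (2).** Write $q(\mu+tv)=c_0+c_1t+c_2t^2$. For $b'=\sin\phi'$, let $p'_\pm=(1\pm b')/2$, and define $a'^\pm$ by Eq. (1) with $b'$ in place of $b$. Direct substitution gives
$$\begin{aligned}p'_+q(a'^+)+p'_-q(a'^-)&=c_0+c_2,\\ p'_+q(a'^+)-p'_-q(a'^-)&=(c_0-c_2)\sin\phi'+c_1\cos\phi'=J_{\phi'}(q).\end{aligned}\tag{5}$$
Taking $b'=b$ shows that $\mathbb Eq=c_0+c_2$ and $\mathbb E[Yq]=J_\phi(q)$.

If $Y'$ is the label of a compatible model with imbalance $b'$, then $g=\mathbb E[Y'\mid\mathbf f]$ satisfies $\mathbb E[g\Phi]=\Gamma(\phi')$. Conversely, given such a $g$, draw $Y'$ with conditional mean $g(\mathbf f)$. By Eq. (5),
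$$\mathbb E[q\,1\{Y'=\pm1\}]=\tfrac12\big(\mathbb Eq\pm J_{\phi'}(q)\big)=p'_\pm q(a'^\pm).$$
This model is pairwise, with imbalance $b'$ and the same $v$. So the first two conditions are equivalent. The last two are equivalent because the compact convex set $\mathcal Z(P)$ has support function $\beta\mapsto\mathbb E|\langle\beta,\Phi\rangle|$.

The values of $t$ corresponding to $a^\pm$ have product $-1$ and average $-\tan\phi$. Hence $\Lambda(q)=c_0-c_1\tan\phi-c_2$, and $\frac{d}{d\phi}J_\phi(q)=\cos\phi\,\Lambda(q)$. Since $J_\phi(q)$ is a sinusoid in $\phi$, Eq. (2) follows. ∎

## Appendix B. The likelihood ratio and the upper bounds

By regularity, the slopes of $\ell$ satisfy $|\ell_i|\asymp|d_i|$, and $D_\pm\asymp\|d\|^2$. We begin with a standard tilting estimate, in the manner of Bahadur and Ranga Rao (1960).

Let $s$ attain the minimum defining $I$, and define the probability laws
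$$Q=e^{I}P_+^sP_-^{1-s},\qquad M=\min(P_+,P_-)/e_*.$$
The law $Q$ is a product law. Its mean $a^*$ lies coordinatewise between $a^-$ and $a^+$. With $\rho(t)=\max(st,-(1-s)t)$, we have
$$P_+=e^{-I+(1-s)\ell}Q,\qquad P_-=e^{-I-s\ell}Q,\qquad e_*M=e^{-I-\rho(\ell)}Q. \tag{6}$$
In particular, $e_*\le e^{-I}$.

**Lemma 4.** *We have $c\le s\le1-c$, $\ I\le C\lambda$, $\ e_*\asymp e^{-I}/\sqrt\lambda$, $\ M\le C\sqrt\lambda\,Q$ and $\mathbb E_M|\ell|\le C$.*

**Proof.** The function $s\mapsto\log\sum P_+^sP_-^{1-s}$ has derivative $-D_-$ at $0$ and $D_+$ at $1$. Its second derivative is the variance of $\ell$ under the tilted law, which is of order $\|d\|^2$. This gives the first two claims, and also $\mathbb E_Q\ell=0$.

Under $Q$, the variable $\ell$ is a sum of independent bounded terms. The Berry–Esseen theorem gives
$$\sup_tQ(t\le\ell\le t+1)\le C/\sqrt\lambda,\qquad Q(|\ell|\le C)\ge c/\sqrt\lambda.$$
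For bounded $\lambda$, the first bound is trivial and the second follows from Chebyshev's inequality. Since $c|t|\le\rho(t)\le|t|$, summing over unit intervals yields
$$\mathbb E_Qe^{-\rho(\ell)}\asymp\lambda^{-1/2},\qquad \mathbb E_Q|\ell|e^{-\rho(\ell)}\le C\lambda^{-1/2}.$$
The remaining claims follow from Eq. (6). ∎

**Proof of Lemma 1.** The divergences are additive over coordinates. It therefore suffices to treat one classifier with $d\ne0$ and sum the resulting functions. Let $h$ be the unique function on $\{\pm1\}$ with $\mathbb E_{P_\pm}h=D_\pm$.

The ratio $r=P_+/P_-$ takes a value $r_1>1$ at one point $x_1$, and a value $r_0<1$ at the other point $x_0$. Both values are of order one, and $r_1-1\asymp1-r_0\asymp|d|$. Define
$$F(u)=r_1(u-1-\log u)-(u\log u-u+1).$$
Then
$$P_-(x_0)(r_1-r_0)h(x_0)=\mathbb E_{P_-}[(r_1-r)h]=r_1D_--D_+=\mathbb E_{P_-}F(r).$$
Now $F(1)=F'(1)=0$ and $F''(u)=(r_1-u)/u^2$. Hence $0\le F\le C|d|^3$ on $[r_0,r_1]$, and $F(r_1)\ge c|d|^3$. It follows that $h(x_0)\asymp d^2$. Exchanging the classes gives $h(x_1)\asymp d^2$. ∎

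**Proof of Lemma 2.** Let $X=Y\ell-D_Y$. By pairwise independence, $\mathbb EX^2\le C\lambda$. For a constant $A$ with $A\lambda\ge2\max(D_+,D_-)$, put
$$L=\mathbb E(Y\ell)_-+\lambda^{-1}\mathbb E\big[\ell^2\,1\{|\ell|>A\lambda\}\big].$$
We have $(Y\ell)_-\le X^2/(4D_Y)$, and $|\ell|\le2|X|$ whenever $|\ell|>A\lambda$. Thus $L\le C$.

In an independent model, the first term of $L$ is at most $e_*\mathbb E_M|\ell|\le Ce_*$. By Hoeffding's inequality, the second is at most $Ce^{-cA^2\lambda}$, with constants that do not depend on $A$. Lemma 4 gives $e_*\ge ce^{-C\lambda}$. We may therefore fix $A$ so that $L\le Ce_*$ in every regular independent model. By Lemma 1, we may then fix $\gamma$ so that $\gamma A\lambda\le\min h$ whenever $\lambda\ge2$.

It remains to prove that $\theta=\phi'-\phi$ satisfies $|\theta|\le C(\zeta+L/\lambda)$.

For affine $g,g'$ with slopes $g_i,g'_i$, the multilinear extension of their product is $g(x)g'(x)+\sum_ig_ig'_i(1-x_i^2)$. Consequently,
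$$\Lambda(h^2)=D_+D_-+O(\lambda),\qquad\Lambda(\ell^2)=-D_+D_-+O(\lambda),\qquad\Lambda(\ell h)=O(\lambda).$$

First take $q=h^2-\ell^2$, so that $\Lambda(q)\ge c\lambda^2$ for large $\lambda$. The variable $V=h-Y\ell$ has conditional mean zero and $\mathbb EV^2\le C\lambda$. Since $q=V(2h-V)$, we get $\mathbb E|q|\le C\lambda^{3/2}$. The hypothesis for $\pm q$ and Eq. (2) give $|\sin\theta|\le C(\zeta+\lambda^{-1/2})$. Regularity gives $|\theta|\le\pi-c$, so
$$|\theta|\le C(\zeta+\lambda^{-1/2}). \tag{7}$$

Next let $\sigma=\operatorname{sign}\theta$ and take $q=\ell(h-\sigma\gamma\ell)$. For large $\lambda$ we have $\sigma\Lambda(q)\ge c\lambda^2$ and $|\mathbb E[Yq]|\le C\lambda^2$. Where $|\ell|\le A\lambda$, the factor $h-\sigma\gamma\ell$ lies in $[0,C\lambda]$. Elsewhere $|q|\le C\ell^2$. Hence $\mathcal L(q)\le C\lambda L$. Eq. (3), with the slack added, gives
$$c|\theta|\le C\theta^2+CL/\lambda+\zeta.$$
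If $\zeta$ is below a small constant and $\lambda_0$ is large, Eq. (7) lets us absorb $C\theta^2$ into the left side. For larger $\zeta$ the claim is trivial. ∎

## Appendix C. The lower bound for independent classifiers

We use the following form of hypercontractivity (O'Donnell, 2014, Chapter 10). Consider a product law on a finite product space, in which every value of every coordinate has probability at least $\kappa$. If $q$ is a sum of functions of at most two coordinates each, then $\|q\|_4\le C\|q\|_2$. By the Paley–Zygmund inequality, this implies
$$\|q\|_2\le C\big(\mathbb E|q|^{1/2}\big)^2\le C\|q\|_1. \tag{8}$$

**Proof of Lemma 3.** Put $N=\mathcal L(q)/(\kappa e_*)$. Then
$$\mathbb E_{P_+}q_-+\mathbb E_{P_-}q_+\le e_*N,\qquad\text{and hence}\qquad\mathbb E_M|q|\le N. \tag{9}$$
We must show that $|\Lambda(q)|\le C\lambda N$.

We expand $q$ around $\bar a=\mathbb E_M\mathbf f$. This point satisfies
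$$|\ell(\bar a)|\le C,\qquad\|\bar a-a^*\|^2\le C\sqrt\lambda,\qquad|\bar a_i|\le1-c. \tag{10}$$
The first bound follows from Lemma 4. The second holds because $\mathbb E_M\langle u,\mathbf f-a^*\rangle^2\le C\sqrt\lambda$ for every unit vector $u$. The third holds because flipping one coordinate changes $M$ by a bounded factor.

*Step 1: the derivatives of $q$.* Partition the coordinates greedily into at most $\lambda$ blocks, each with $\sum d_i^2\le2$. Let $S$ be a union of one or two blocks, and fix the coordinates outside $S$. Let $Q_S$ be the marginal of $Q$ on $S$, and put $\ell_S=\sum_{i\in S}\ell_i(f_i-a_i^*)$. Hoeffding's lemma gives $\mathbb E_{Q_S}e^{2|\ell_S|}\le C$.

Let $w$ be the conditional density of $M$ with respect to $Q_S$. Since $\rho$ is 1-Lipschitz, Eq. (6) gives
$$ce^{-|\ell_S|}\le w\le Ce^{|\ell_S|}.$$
So $\mathbb E_{Q_S}w^2$ and $\mathbb E_{Q_S}w^{-1}$ are bounded. By Eq. (8) and Cauchy–Schwarz,
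$$\|q\|_{L^2(Q_S)}\le C\,\mathbb E_{Q_S}[w|q|]\;\mathbb E_{Q_S}[w^{-1}]\le C\,\mathbb E_M\big[|q|\ \big|\ \mathbf f_{S^c}\big].$$
Parseval's identity under $Q_S$ gives
$$\sum_{i\in S}\|\partial_iq\|_{L^2(Q_S)}^2+\sum_{i,j\in S}(\partial_i\partial_jq)^2\le C\|q\|^2_{L^2(Q_S)}.$$
Using the bound on $\mathbb E_{Q_S}w^2$, both $\|\mathbb E_M[\nabla_Sq\mid\mathbf f_{S^c}]\|$ and $\|\nabla_S^2q\|_F$ are therefore at most $C\,\mathbb E_M[|q|\mid\mathbf f_{S^c}]$.

Now average over $\mathbf f_{S^c}$ under $M$. Since $\nabla q$ is affine, we get $\|\nabla_Sq(\bar a)\|\le CN$ and $\|\nabla^2_Sq\|_F\le CN$. Summing squares over blocks and over pairs of blocks gives
$$\|\nabla q(\bar a)\|\le C\sqrt\lambda\,N,\qquad\|\nabla^2q\|_F\le C\lambda N. \tag{11}$$

*Step 2: a crude bound.* Let $x\in[-1,1]^m$ satisfy $\|x-\bar a\|\le C\sqrt\lambda$. This includes $a^*$, $a^\pm$ and the midpoint of $a^\pm$. By Eq. (11), the standard deviation of $q$ under $P_x$ is at most
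$$\|\nabla q(x)\|+\|\nabla^2q\|_F\le C\lambda^{3/2}N,$$
and $|q(x)-q(a^*)|\le C\lambda^2N$. Also,
$$|q(a^*)|\le\mathbb E_M|q|+C\sqrt\lambda\,\mathbb E_Q|q-q(a^*)|\le C\lambda^2N.$$
Therefore
$$|q(x)|\le\|q\|_{L^2(P_x)}\le C\lambda^2N. \tag{12}$$
This proves the lemma for bounded $\lambda$. For large $\lambda$ we must save another factor of $\lambda$.

*Step 3: the sign of $q$ on either side of $\bar a$.* Let $u_+=a^+-\bar a$ and $u_-=\bar a-a^-$, and let $u$ be one of $u_+$, $u_-$ and $u_++u_-$. We claim that for a small constant $t_0>0$ and all large $\lambda$,
$$q(\bar a+tu)\ge-CN,\qquad q(\bar a-tu)\le CN\qquad\text{for }t\in\{t_0,2t_0\}. \tag{13}$$

Put $x=\bar a+tu$. By Eq. (10), $x\in[-1,1]^m$ if $t_0$ is small. Also $\ell(x)\ge2c_1t\lambda-C$, for a constant $c_1>0$ that does not depend on $t_0$. The ratio $r=P_x/Q$ satisfies
$$\mathbb E_{P_x}r=\prod_i\Big(1+\frac{(x_i-a_i^*)^2}{1-(a_i^*)^2}\Big)\le\exp\big(C_1t^2\lambda+C\sqrt\lambda\big),$$
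where $C_1$ does not depend on $t_0$ either. Fix $t_0$ so that also $4C_1t_0\le(1-s)c_1$. By the Hoeffding and Markov inequalities, outside an event of $P_x$-probability at most $Ce^{-c\lambda}$,
$$\ell\ge c_1t\lambda\qquad\text{and}\qquad\log r\le(1-s)c_1t\lambda.$$
Where both inequalities hold, Eq. (6) gives $P_x=re^{I-(1-s)\ell}P_+\le P_+/e_*$. We use Eq. (9) there, and Cauchy–Schwarz with Eq. (12) on the exceptional event:
$$q(x)=\mathbb E_{P_x}q\ge-N-C\lambda^2Ne^{-c\lambda}\ge-CN.$$
The second half of Eq. (13) follows in the same way, with $P_-$ in place of $P_+$.

*Step 4: conclusion.* Write
$$q(\bar a+tu)=q(\bar a)+t\langle\nabla q(\bar a),u\rangle+t^2B(u,u),$$
with $B$ symmetric and bilinear. By Eq. (11), the linear term is $O(\lambda N)$. Eq. (13) then gives
$$|q(\bar a)+t^2B(u,u)|\le C\lambda N\qquad\text{for }t\in\{t_0,2t_0\}.$$
So $q(\bar a)$ and $B(u,u)$ are $O(\lambda N)$ for all three choices of $u$. By polarization, so is $B(u_+,u_-)$. Finally,
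$$\Lambda(q)=q(\bar a)+\tfrac12\langle\nabla q(\bar a),u_+-u_-\rangle-B(u_+,u_-)=O(\lambda N).\qquad∎$$

**Proof of Theorem 2.** Lemma 3 and Eq. (4) give the inner inclusion. For $\lambda\ge\lambda_0$, the outer inclusion follows from Theorem 1 and Lemma 2 with $\zeta=0$. For $\lambda<\lambda_0$ it is trivial, since then $e_*\ge c$. The last claim is part of Lemma 4. ∎

## Appendix D. Pairwise independent classifiers

**Lemma 5.** *Let $|a_i|\le1-2\kappa$, and let $H$ be a mixture of laws $P_x$ with $1+\|x-a\|^2\le r$. For $\varepsilon=c/r$, there is a function $|g|\le1$ such that $(1-g)P_a+\varepsilon H$ is a pairwise independent law with mean $a$.*

**Proof.** Expand a quadratic $q$ in the orthonormal product basis of $P_a$. Cauchy–Schwarz gives
$$|q(x)|\le C(1+\|x-a\|^2)\|q\|_{L^2(P_a)}.$$
By Eq. (8), $\varepsilon|\mathbb E_Hq|\le\|q\|_{L^1(P_a)}$. The Hahn–Banach theorem gives $|g|\le1$ with $\mathbb E_{P_a}[gq]=\varepsilon\mathbb E_Hq$ for all quadratics. The stated measure is nonnegative and agrees with $P_a$ on all quadratics. ∎

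**Proof of Theorem 3.** Part (a) follows from Theorem 1 and Lemma 2, and is trivial for $\lambda<\lambda_0$.

For (b), apply Lemma 5 to each class with $H=\frac13(P_++P_-+P_{(a^++a^-)/2})$ and $\varepsilon=c/\lambda$. Both conditional laws dominate $\varepsilon H$. Hence
$$\mathcal L(q)\ge\kappa\varepsilon\,\mathbb E_H|q|\ge\kappa\varepsilon|\Lambda(q)|/6,$$
and Eq. (4) applies.

For (c), take $b=0$ and $a^\pm=\pm t\mathbf 1$ with $t=m^{-2/5}$. Then $\lambda\asymp m^{1/5}$, so $\mathcal B(P)$ shrinks to $\{0\}$ by (a). Give the negative class the law $P_-$. Give the positive class the law of Lemma 5 with $H=P_{\mathbf 1}$ and $\varepsilon=c/m$.

In the independent model with these parameters, all $T_{ijk}$ vanish by symmetry. The signed measure $\varepsilon P_{\mathbf 1}-gP_+$ annihilates quadratics. So the average of $T_{ijk}$ over triples in our model is
$$\tfrac12\big(\varepsilon(1-t)^3-\mathbb E_{P_+}[gW]\big),\qquad W=\tbinom m3^{-1}\sum_{i<j<k}(f_i-t)(f_j-t)(f_k-t).$$
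The terms of $W$ are orthogonal under $P_+$, so $|\mathbb E_{P_+}[gW]|\le\binom m3^{-1/2}$. The average is therefore positive and of order $1/m$. As $n\to\infty$, $\hat\alpha$ converges to this average divided by $t^3$, which is of order $m^{1/5}$. The corresponding estimate of $b$ tends to $-1$. ∎

## Appendix E. Statistical properties of Algorithm 1

For Theorem 4(b) we estimate $v$ by iterated diagonal imputation, a classical device of factor analysis (see also Zhang et al., 2022). Start from $w=0$ and repeat the following $\lceil\log_2n\rceil$ times:

1. Replace the diagonal of $\hat R$ by $(w_i^2)$.
2. Find the nearest matrix of the form $zz^T$ in Frobenius norm.
3. Set $w$ to $z$, clipped to $[-1,1]^m$.

Return $\hat v=\pm w$, with the sign chosen so that $\sum_i\hat v_i\ge0$.

**Proof of Theorem 4.** (a) Let $\hat P$ be the empirical law, so that $\Delta(\phi')=\operatorname{dist}(\hat\Gamma(\phi'),\mathcal Z(\hat P))$. Since $\|\Phi\|\le2$, the Hausdorff distance between $\mathcal Z(\hat P)$ and $\mathcal Z(P)$ is at most $2\sum|\hat P-P|$. Hence $\Delta$ is uniformly within $O_P(n^{-1/2})$ of the continuous function $\Delta_0(\phi')=\operatorname{dist}(\Gamma(\phi'),\mathcal Z(P))$. With probability tending to one,
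$$\{\Delta_0=0\}\subset\{\Delta\le\tau\}\subset\{\Delta_0\le2\tau\}.$$
The endpoints $\pm\pi/2$ are not zeros of $\Delta_0$. Indeed, they would force $g\equiv\pm1$, whereas $\mathbb E\Phi=\Phi_0+\Phi_2\ne\Phi_0-\Phi_2$. The claim follows from Theorem 1 and compactness.

(b) The four quadratics of Lemma 2 have coefficient vectors with $\|\beta\|\le Cm^2$. By Chebyshev's inequality, with probability at least $1-\delta$ the sample means of $\Phi$, of $Y\Phi$ and of the four functions $|q|/m^2$ are all within $C/\sqrt n$ of their expectations. We work on this event. Then $\|\hat\mu-\mu\|\le C\sqrt{m/n}$, and the off-diagonal part $E$ of $\hat R-vv^T$ has $\|E\|_F\le Cm/\sqrt n$.

Let $r_t=\min_\pm\|w\mp v\|$ after $t$ iterations. The imputed matrix is within $\|E\|_F+2r_t$ of $vv^T$, so $zz^T$ is within twice that distance. If $\langle z,v\rangle\ge0$, then
$$\|zz^T-vv^T\|_F^2\ge\tfrac12\|z-v\|^2\|z+v\|^2\ge\tfrac12\|z-v\|^2\|v\|^2.$$
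Clipping does not increase the error, and $\|v\|\asymp\sqrt m$. For $m\ge C$ we get
$$r_{t+1}\le\frac{2\sqrt2}{\|v\|}\big(\|E\|_F+2r_t\big)\le C\sqrt{m/n}+r_t/2.$$
Since $\sum_iv_i\ge cm$, the chosen sign is correct for $n\ge C$. Thus $\|\hat v-v\|\le C\sqrt{m/n}$, a bound that is trivial for smaller $n$. It follows that $\sup\|\hat\Gamma-\Gamma\|\le C/\sqrt n$.

Taking $y_j$ to be the true labels shows that $b\in\hat{\mathcal B}$ when $C_0$ is large. Any accepted $\phi'$ satisfies, for each of the four quadratics,
$$J_{\phi'}(q)\le\frac1n\sum_j|q(\mathbf f^j)|+\frac{Cm^2}{\sqrt n}\le\mathbb E|q|+\frac{Cm^2}{\sqrt n}.$$
Now apply Lemma 2 with $\zeta=C/\sqrt n$.

(c) By Theorem 2 and Eq. (1), some model in $\mathcal M(\kappa)$ has the same $P$ and imbalance $b+ce_*/m$. A second model in $\mathcal M(\kappa)$ keeps the conditional laws and has imbalance $b+c/\sqrt n$. For small $c$, its sample law is within $\delta$ of the true one in total variation. Choose the alternative whose imbalance is farther from $b$. Under the true model, the confidence set contains both imbalances with probability at least $1-3\delta$. ∎

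## Appendix F. Ambiguity in the multi-class case

**Proof of Theorem 5(a).** The argument compares within-class variances, as in stability results for K-means (Meilă, 2006). We may assume that $\lambda_K$ is large. Couple the two labels $Y,Y'$ through $\mathbf f$.

Let $F\in\{0,1\}^{mK}$ be the indicator encoding of $\mathbf f$, with conditional means $a^k$ and $a'^k$ in the two models. Let $\Pi$ be the orthogonal projection onto the span of these $2K$ vectors, and put
$$\xi=\Pi(F-a^Y),\qquad\xi'=\Pi(F-a'^{Y'}).$$
By pairwise independence, the conditional covariance matrices $\Sigma_k,\Sigma'_k$ of $F$ are block diagonal, with norm at most one. Hence $\mathbb E\|\xi\|^2$ and $\mathbb E\|\xi'\|^2$ are at most $2K$, and $\mathbb E\|a^Y-a'^{Y'}\|^2\le8K$.

Each $k$ has some $l$ with $\Pr(Y=k,Y'=l)\ge\kappa/K$, and then $\|a^k-a'^l\|\le C$. For large $\lambda_K$ this assignment is injective, so we may relabel it to be the identity. Define
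$$\varepsilon=\Pr(Y\ne Y'),\qquad u=a^Y-a^{Y'},\qquad D=\mathbb E\|u\|^2,\qquad G=\mathbb E[\|\xi\|^21\{Y\ne Y'\}].$$
Then $\lambda_K\varepsilon\le D\le C$ and $G\le2K$.

All class probabilities and confusion matrix entries of the two models differ by at most $C\varepsilon$. So it suffices to bound $\varepsilon$. The same fact and the block structure give $\|p_k\Sigma_k-p'_k\Sigma'_k\|\le C\varepsilon$, and hence
$$\big|\mathbb E\|\xi'\|^2-\mathbb E\|\xi\|^2\big|\le C\varepsilon.$$
Moreover,
$$p'_k(a'^k-a^k)=\mathbb E\big[\Pi(F-a^k)(1\{Y'=k\}-1\{Y=k\})\big].$$
By Cauchy–Schwarz, this vector has squared norm at most $2\varepsilon(G+D)\le C\varepsilon$. Since $p'_k\ge\kappa/2$,
$$\mathbb E\|\xi+u\|^2=\mathbb E\|\xi'\|^2+\sum_kp'_k\|a'^k-a^k\|^2\le\mathbb E\|\xi\|^2+C\varepsilon.$$
The left side is at least $\mathbb E\|\xi\|^2+D/2-2G$. As $C\varepsilon\le D/4$ for large $\lambda_K$, we obtain $D\le8G$.

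Finally,
$$G\le\varepsilon\lambda_K/16+\mathbb E\big[\|\xi\|^21\{\|\xi\|^2>\lambda_K/16\}\big]\le D/16+Ce^{-c\lambda_K},$$
by Hoeffding's inequality applied to each of the at most $2K$ orthonormal coordinates of $\xi$. Thus $\varepsilon\le D\le Ce^{-c\lambda_K}$. ∎

**Proof of Theorem 5(b).** Index the classes by $\mathbb Z_K$. Given a strictly positive probability vector $g=(g_0,\dots,g_{K-1})$ with $g_0>g_1$, define laws on $\mathbb Z_K$ by
$$x_k(k-1+j)=g_j,\qquad a_k(t)=\tfrac{1+t}2\,x_k+\tfrac{1-t}2\,x_{k+1}.$$
Suppose that, for some $\alpha<\omega<1$,
$$e^{-\mathrm{KL}(x_k\|a_k(0))}>\omega,\qquad\inf_{0<s<1}\sum_j a_k(0)_j^{\,s}\,a_l(0)_j^{\,1-s}<\alpha\quad\text{for }k\ne l. \tag{14}$$

*The independent model.* Put $\varepsilon=\omega^m$, and give class $k$ the law $P_k=a_k(\varepsilon)^{\otimes m}$. For large $m$, the Bayes error is at most
$$\frac1K\sum_{k<l}\sum_{\mathbf f}\min(P_k,P_l)\le K\alpha^m.$$

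*The pairwise model.* Let $A_k=\{\mathbf f:2\varepsilon x_k^{\otimes m}(\mathbf f)\le P_k(\mathbf f)\}$. By Eq. (14) and the law of large numbers, $x_k^{\otimes m}(A_k)\to1$. Let $q$ be any sum of functions of two coordinates, and take expectations under $x_k^{\otimes m}$. For large $m$, Cauchy–Schwarz and Eq. (8) give $\mathbb E[|q|1_{A_k^c}]\le\frac12\mathbb E|q|$. Therefore
$$|\mathbb E[q1_{A_k^c}]|\le\mathbb E[|q|1_{A_k}].$$
By Hahn–Banach, some $|w_k|\le1$ satisfies $\mathbb E[qw_k1_{A_k}]=\mathbb E[q1_{A_k^c}]$ for all such $q$. The law
$$H_k=(1+w_k)1_{A_k}\,x_k^{\otimes m}$$
is then pairwise independent with marginals $x_k$, and $\varepsilon H_k\le P_k$.

Give class $k$ the law
$$P'_k=P_k-\varepsilon H_k+\varepsilon H_{k+1}.$$
These are probability laws, and $\sum_kP'_k=\sum_kP_k$. Every polynomial $\varphi$ of degree at most two satisfies
$$\varphi(\varepsilon)-\varepsilon\varphi(1)+\varepsilon\varphi(-1)=\varphi(-\varepsilon).$$
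Applying this to $a_k(t)\otimes a_k(t)$ shows that $P'_k$ is pairwise independent with marginals $a_k(-\varepsilon)$. The accuracy of every classifier changes by $(g_0-g_1)\varepsilon$.

*Choice of $g$ for $K\ge4$.* First take $g=(\frac23,\frac13,0,\dots,0)$. Then $a_k(0)$ has masses $\frac13,\frac12,\frac16$ at $k-1,k,k+1$, and
$$e^{-\mathrm{KL}(x_k\|a_k(0))}=(3/8)^{1/3}>0.72.$$
At $s=1/2$, the sum in Eq. (14) equals $6^{-1/2}+12^{-1/2}<0.70$ for adjacent classes. For other pairs it is at most $2/\sqrt{18}$. These strict inequalities persist when $g$ is mixed with a small amount of the uniform law.

*Choice of $g$ for large $K$.* Take $g_j\propto(3/4)^j$. As $K\to\infty$,
$$e^{-\mathrm{KL}(x_k\|a_k(0))}\to2^{-1/4}(7/6)^{3/4}>0.94.$$
Every pair of classes can be written as $k$ and $l=k+j$ with $1\le j\le K/2$. At the point $k-1$, the mass of $a_k(0)$ tends to $1/8$, while that of $a_l(0)$ tends to zero uniformly in $j$. Applying Hölder's inequality to the remaining points bounds the sum in Eq. (14) by $(7/8)^s+o(1)$. For $s=0.99$ and large $K$, this is below $0.88$. ∎
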